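# Trading rounds for messages in fault-tolerant Allreduce on a fixed schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider allreduce among $n$ processes with up to $f$ fail-stop failures. The messages follow a schedule that is fixed in advance, with at most one send and one receive per process and round. Let $\Lambda=\log_2 n+\log_2\log_2 n$. Fix $f$, $\varepsilon>0$ and an integer $1\le s\le f+1$, and let $n$ be large. Then $(f+1+\lceil (f+1)/s\rceil+\varepsilon)n$ messages suffice in $s\Lambda+O(1)$ rounds, and $(f+1+\lceil (f+1)/s\rceil-\varepsilon)n$ messages are still necessary in $(s+1)\Lambda-O(1)$ rounds. The cost per process thus falls in steps from $2(f+1)$ to $f+2$. The algorithm sends at most one value per message and needs no reliable process.

## 1 Introduction

In an allreduce operation, $n$ processes combine their input values and all obtain the result. If some of them fail, the others should still agree on a result that contains each of their inputs exactly once.

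Küttler and Härtig [1] give a reduce operation that tolerates $f$ failures with about $(f+1)n$ messages. It follows a *fixed schedule*: who sends to whom, and in which order, is known in advance, and failures never cause additional messages. Their allreduce appends a fault-tolerant broadcast, and starts over if the root has failed. It assumes $f+1$ processes that do not fail during the operation.

If the broadcast also has a fixed schedule, this composition pays for fault tolerance twice. It spends $f+1$ messages per process on protecting the inputs, and another $f+1$ on protecting the result. This paper determines how much of that cost a fixed schedule can avoid.

The answer depends on the latency. Let each process send at most one message and receive at most one message per round. With logarithms to base 2, define

$$\Lambda=\log n+\log\log n,\qquad K_s=f+1+\left\lceil\frac{f+1}{s}\right\rceil .$$

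Fix $f$ and $\varepsilon>0$, and let $n$ be large. There is a constant $C$ such that, for $1\le s\le f+1$, the best fixed schedule with a budget of $T$ rounds sends

$$(K_s\pm\varepsilon)\,n\ \text{ messages whenever }\ s\Lambda+C\le T\le (s+1)\Lambda-C .$$

For $s=f+1$ the upper limit on $T$ can be dropped. The following table shows the steps for $f=5$. Each threshold is exact up to an additive constant.

| Rounds | $\Lambda$ to $2\Lambda$ | $2\Lambda$ to $3\Lambda$ | $3\Lambda$ to $6\Lambda$ | beyond $6\Lambda$ |
|---|---|---|---|---|
| Messages per process | 12 | 9 | 8 | 7 |

Reduce followed by broadcast over binomial trees takes $2\log n+O(1)$ rounds. At that latency its $2(f+1)n$ messages are asymptotically optimal among fixed schedules, even if the root never fails. However, the same count can be reached in about half the time. For odd $f$, another $2\log\log n+O(1)$ rounds save a quarter of the messages. With enough time, allreduce costs only one message per process more than reduce.

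The constant $C$ and the required $n$ are large. The algorithm shows where the limit lies, and is not proposed for implementation. Algorithms that change their communication pattern after a failure are not covered by the lower bound.

## 2 Related work

Correction phases were developed for broadcast, in Corrected Gossip [2] and Corrected Trees [3], and were carried over to reduce in [1]. The semantics used here are those of [1]. One technique is also taken from there: running $f+1$ disjoint copies of a fault-agnostic operation, and recognizing an intact copy by a failure bit. In these works a message protects either an input or the result. Here a scheduled message can do either, and its purpose is chosen at run time.

The closest earlier result is by Berman and Hawrylycz [4]. They show that gossiping with one-way messages, of which $k$ may be lost, takes exactly $(k+2)n-2$ messages. The last step of the trade-off has the same leading term. Their problem differs in three ways: there is no time limit, a message may carry all values its sender knows, and processes do not fail. In particular, neither double counting nor agreement on the inputs of failed processes is an issue there.

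Time and calls for gossiping with faulty two-way calls are studied in [5, 6, 7]. For even $n$, Hovnanyan et al. [7] reach the minimum time $\lceil\log n\rceil+k$ with order $n\log n+nk$ calls. Their scheme with $O((k+1)n)$ calls takes linear time.

Czumaj, Gąsieniec and Pelc [8] study the trade-off between time and calls for gossiping without failures. The fault-agnostic routine in Section 4.2 and the bound in Theorem 5 are of that kind, and no novelty is claimed for $f=0$. Yang [9] separates allreduce from reduce followed by broadcast in terms of bandwidth, on networks without failures.

Algorithms that adapt their communication can avoid the factor $f$. For example, synchronous agreement under crashes is possible with $O(n)$ messages [10]; see [11] for the single-port model. The bounds below therefore describe the price of a fixed schedule.

The construction uses three standard tools: state machine replication [12], a rotating coordinator as in [13], and lines with directions on the moment curve, as in Wenger's graphs [14].

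## 3 Failures and schedules

A *schedule* is a sequence of $T$ rounds. A round is a set of messages $p\to q$ with $p\ne q$, in which each process occurs at most once as a sender and at most once as a receiver. The schedule depends neither on the inputs nor on the failures.

Each process works through the rounds in order. In each round it first executes its send and then its receive, if it has any. The content it sends is a function of its input and of the outcomes of its earlier receives. The same holds for the result it delivers at the end. No global clock is needed.

Failures are fail-stop, and the network is reliable. A send gives no information about the receiver. A receive returns the content that was sent, or $\bot$ if the sender failed before sending it. As in [1], a failure monitor provides the latter outcome. Its messages and delays are not counted.

The set of processes that stop before delivering is called $F$, and $|F|\le f$. All other processes are *non-failed*. A failure is *pre-operational* if the process sends nothing.

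## 4 Allreduce

Process $p$ has the input $x_p$. The reduction function $\oplus$ is associative and commutative. It need not be idempotent or invertible. The symbol $0$ stands for an empty value, and $x_A$ for $\bigoplus_{p\in A}x_p$.

Throughout this section, $1\le s\le f+1$ and $0<\varepsilon\le1$. Let

$$r=\lceil (f+1)/s\rceil,\qquad K=K_s=f+1+r .$$

Let $L$ be the smallest prime that is at least $16(f+1)^3/\varepsilon$. Let $N=L^4$ if $r\ge2$, and $N=L^K$ if $r=1$. It is assumed that $n>N$.

### 4.1 Semantics

If all non-failed processes start the operation, the following must hold.

1. Every non-failed process delivers exactly once.
2. There is a set $A$, containing all non-failed processes, such that every non-failed process delivers $x_A$.
3. No process delivers before all non-failed processes have started.

These conditions imply the five allreduce properties of [1]. Any $f$ processes may fail, at any time.

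### 4.2 Hubs

The processes are divided as evenly as possible into $m=\lceil n/N\rceil$ *blocks*. Then $2\le m\le 2n/N$, and each block has between $\lfloor N/2\rfloor$ and $N$ members.

In each block, $f+1$ members $c_0,\dots,c_f$ form a *committee*. In addition to their ordinary role, they simulate one process that never fails, the *hub* of the block. Each of them keeps a copy of its state. A hub has three operations. Messages from a process to itself are executed locally.

**Send to $p$.** Every committee member sends the message to $p$, which uses any copy that arrives.

**Receive from $p$.** Process $p$ sends its message to every committee member. A member takes this message as its estimate, or takes $(\mathrm{failed},p)$ if it gets $\bot$. Then, for $t=0,\dots,f$ in turn, $c_t$ sends its estimate to the other members. They adopt it unless they get $\bot$. The final estimate is the outcome.

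**Exchange.** Every hub contributes a value and obtains the combination of all $m$ values. For each $t$, the members $c_t$ of all committees run the fault-agnostic allreduce described below. These $f+1$ copies run in parallel. Each message carries the failure bit of its sender, which a process sets when it gets $\bot$ or a set bit. Afterwards the members of each committee send each other their results and bits, in $f$ rounds. Each takes a result whose bit is clear.

For the fault-agnostic allreduce, let $g=\lceil\log m\rceil$ and $b=\lceil\log g\rceil$. The $m$ participants are divided into $2^{g-b}$ non-empty groups of size at most $2^b$. Each group reduces to a leader along a binomial tree. The leaders run a butterfly allreduce, and then broadcast in their groups. This takes $g+b\le\Lambda+2$ rounds and at most $2m+g\,2^{g-b}\le4m$ messages.

### 4.3 Lines

Communication with a hub is expensive, so one message is passed along a *line* of many processes before it returns to the hub. This is called a *sweep*. The algorithm has $K$ *phases*. In each phase the block is partitioned into lines, which are swept one after the other.

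**Definition.** The $N$ *points*, and the line $\ell_j(u)$ through the point $u$ in phase $j\in\{1,\dots,K\}$, are as follows.

1. If $r\ge2$, the points are the elements of $\mathbb F_L^4$. The line $\ell_j(u)$ has direction $d_j=(1,j,j^2,j^3)$. The points on a line, and the lines of a phase, are ordered arbitrarily.
2. If $r=1$, the points are the elements of $\{1,\dots,L\}^K$. The line $\ell_j(u)$ has the $j$-th unit vector as its direction $d_j$. Its points are ordered by increasing $j$-th coordinate. The lines of phase $j$ are ordered by increasing $u_{j+1}+\dots+u_K$, with ties broken arbitrarily.

Each phase has $N/L$ lines of $L$ points. In both cases any set of at most four directions is linearly independent. In the first case this follows from the Vandermonde determinant, since $K<L$.

The processes of a block are assigned to distinct points. Points without a process are skipped, and so are lines without a process.

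### 4.4 Algorithm

A hub keeps a set $P$ of *pending* processes, whose inputs it still wants. If a line contains a pending process, its sweep collects inputs. Otherwise the same messages announce the current result.

The phases are grouped into *stages* of $r$ consecutive phases, of which the last may be shorter. Between two stages the hubs exchange what they have collected.

**Algorithm 1: executed by each hub**

```
P ← all processes of the block;  G ← 0;  Δ ← 0
for j = 1, …, K:
    for each line ℓ of phase j, in order:
        S ← ℓ ∩ P
        if S ≠ ∅: send (collect, S, 0) to the first process of ℓ
        else:     send (announce, G ⊕ Δ) to the first process of ℓ
        msg ← receive from the last process of ℓ
        if msg = (collect, S, y):  Δ ← Δ ⊕ y;  P ← P \ S    // S is accepted
        if msg = (failed, q):      P ← P \ {q}
    if r divides j and j < K:
        G ← G ⊕ exchange(Δ);  Δ ← 0
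```

**Algorithm 2: executed by each process p**

```
for j = 1, …, K:
    q ← predecessor of p on ℓ_j(p), or the hub if p is first
    msg ← receive from q
    if msg = ⊥:                          msg ← (failed, q)
    if msg = (collect, S, y) and p ∈ S:  msg ← (collect, S, y ⊕ x_p)
    if msg = (announce, y):              result ← y
    send msg to the successor of p on ℓ_j(p), or to the hub if p is last
finish any committee work, and deliver result
```

As an example, take $f=1$ and $s=2$, so that there are three phases. For illustration let $L=3$. Suppose that $w=(2,1,1)$ in some block has failed pre-operationally.

In phase 1 all inputs are accepted, except on the line through $w$. This leaves $(1,1,1)$ and $(3,1,1)$ pending. Both are accepted in phase 2, and phase 3 announces the complete result in all blocks.

That announcement does not reach $v=(2,1,2)$, which lies behind $w$ in phase 3. However, phase 2 sweeps the lines with third coordinate 1 first. The two pending inputs were therefore accepted before the line of $v$ was swept, and $v$ has had the complete result since phase 2.

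### 4.5 Failure information

A failure report names one process of the current line, and the set $S$ is a subset of that line. Both can be encoded by positions on the line. An exchange needs one failure bit. Every message thus consists of at most one value and $L+O(1)$ further bits, independently of $n$.

### 4.6 Properties

The first two theorems concern hubs and lines. They are followed by the semantics and the cost.

**Theorem 1.** *Let at most $f$ processes fail. All committee members that complete an operation of their hub have the same hub state afterwards. Moreover:*

1. *A receive from a hub never returns $\bot$.*
2. *When a hub receives from $p$, it obtains the message of $p$ or $(\mathrm{failed},p)$, and the latter only if $p\in F$.*
3. *An exchange returns the combination of the values of all hubs.*

*Proof.* Use induction over the operations. Every committee has a non-failed member $c_t$.

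In a send, all copies are equal, and the copy from $c_t$ arrives.

In a receive, every initial estimate is one of the two permitted outcomes. After the turn of $c_t$, all members that are still running hold its estimate. Later turns do not change this.

In an exchange, a process whose bit is clear has received exactly what it would have received without failures. This follows by induction over the rounds. Hence every result with a clear bit is correct. The $f+1$ copies use disjoint sets of processes, so one of them contains no process of $F$. It supplies every committee with a result whose bit is clear. ∎

One failure can obstruct both an early line of a process $u$ and a late line of a process $v$. The next theorem shows that obstructing all these lines nevertheless takes $f+1$ failures.

**Theorem 2.** *Let $u$ and $v$ be points, possibly equal, and let $j$ be a phase. For each $i<j$, let $w_i\in\ell_i(u)\setminus\{u\}$. For each $k$ such that $\ell_k(v)$ is swept after $\ell_j(u)$, let $z_k\in\ell_k(v)\setminus\{v\}$. Assume that every $z_k$ which equals some $w_i$ precedes $v$ on $\ell_k(v)$.*

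*Then there are at least $f+1$ distinct points among the $w_i$ and $z_k$.*

*Proof.* Different lines through a point meet only in that point. So the $w_i$ are pairwise distinct, and so are the $z_k$. The point $z_k$ exists for all $k>j$, possibly for $k=j$, and for no $k<j$. The two lists thus have $K-1$ entries together, or $K$ entries if $z_j$ exists.

A coincidence $w_i=z_k$ implies $v-u=\alpha d_i+\beta d_k$ with $i<k$ and $\alpha,\beta\ne0$. Any set of at most four directions is independent, so $v-u$ determines the pair $(i,k)$. Hence there is at most one coincidence.

If $r\ge2$, this leaves at least $K-2\ge f+1$ points.

Let $r=1$, so $K=f+2$. The claim holds if there is no coincidence, or if $z_j$ exists. It remains to consider a coincidence $w_i=z_k$ with $i<j<k$. Then $u$ and $v$ agree in all coordinates beyond the $j$-th, except for the $k$-th. In that coordinate $u$ agrees with $w_i=z_k$, which precedes $v$. Thus $u_k<v_k$, and $\ell_j(v)$ is swept after $\ell_j(u)$. So $z_j$ exists. ∎

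**Theorem 3.** *Let at most $f$ processes fail, at arbitrary times. Then the algorithm satisfies the semantics of Section 4.1.*

*Proof.* By induction over the rounds, every scheduled send is executed unless its sender has failed, and so every receive returns. Each non-failed process therefore reaches the end of Algorithm 2 once.

By Theorem 1 the hubs can be treated as processes that never fail. Every failure report names a process of $F$ on the line being swept.

Let $A$ be the set of processes that are ever accepted. A process is accepted at most once, because it then leaves $P$. At the start of a sweep, the value $G\oplus\Delta$ of the hub consists of the inputs accepted anywhere in earlier stages, and of those accepted in its own block so far in the current stage. Each occurs once. Two further facts are needed.

**(a)** *Every non-failed process $p$ is in $A$.* No report names $p$, so it is pending until it is accepted. Its $K>f$ lines meet only in $p$, so one of them avoids $F$. If $p$ is still pending when that line is swept, it is accepted.

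**(b)** *If $u$ is accepted in phase $j$, then for each $i<j$ the sweep of $\ell_i(u)$ reported a process $w_i\in F\cap\ell_i(u)$ other than $u$.* Indeed, $u$ was pending before and after that sweep. So the sweep tried to collect and returned a report, and the report did not name $u$. Note that $w_i$ is never pending after this report.

Now fix a non-failed process $v$. Call a sweep in its block *late* if, at its start, $G\oplus\Delta$ contains the inputs of all of $A$. Every sweep after a late sweep is late. Thus $v$ delivers $x_A$ if it receives an announcement in some late sweep. Assume that it does not.

Consider a late sweep of a line $\ell_k(v)$. If it is an announcing sweep, some process before $v$ on the line has failed. If it is a collecting sweep, the line contains a pending process. That process is never accepted, since the sweep is late, so it is in $F$ by (a). In both cases there is a process

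$$z_k\in F\cap\ell_k(v),\quad z_k\neq v,\quad\text{which precedes $v$ or is pending at the start of the sweep.}$$

Let $\sigma$ be the last stage in which any process is accepted. There are two cases.

*Case 1: a process $u$ outside the block of $v$ is accepted in stage $\sigma$.* By (b), each phase before stage $\sigma$ gives a failed process in the block of $u$, and these are distinct. All sweeps after stage $\sigma$ are late. So each phase after stage $\sigma$ gives a failed process $z_k$ in the block of $v$, and these are distinct too. Stage $\sigma$ has at most $r$ phases. Hence $|F|\ge K-r=f+1$.

*Case 2: all processes accepted in stage $\sigma$ are in the block of $v$.* Let $u$ be accepted in the last accepting sweep of this block, in phase $j$. All sweeps after that of $\ell_j(u)$ are late. Take the $w_i$ from (b). They are not pending in any late sweep, so a $z_k$ that equals some $w_i$ precedes $v$. Theorem 2 gives $|F|\ge f+1$.

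Both cases are contradictions, so $v$ delivers $x_A$. Together with (a), this proves properties 1 and 2. Every process in $A$ added its own input to this value before $v$ delivered it, which gives property 3. ∎

**Theorem 4.** *Let $1\le s\le f+1$, $0<\varepsilon\le 1$ and $n>N$. The algorithm has a fixed schedule with at most $(K_s+\varepsilon)n$ messages and at most $s\Lambda+5(f+1)N$ rounds.*

*Proof.* Senders and receivers never depend on the content of a message, so the schedule is fixed.

A sweep of a line with $k$ processes uses $k-1$ messages along the line, $f+1$ for the send of the hub, and $(f+1)^2$ for its receive. This is less than $k+(f+1)(f+2)$. In each phase every process is on one line, and there are at most $mN/L\le2n/L$ lines.

There are $\lfloor (K-1)/r\rfloor=\lceil (f+1)/r\rceil\le s$ exchanges. Each uses at most $(f+1)(f+4)m$ messages and $\Lambda+f+2$ rounds.

With $K\le2(f+1)$, $s\le f+1$ and $m\le 2n/L$, the number of messages is at most

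$$Kn+\frac{2n}{L}(f+1)^2\bigl(2(f+2)+(f+4)\bigr)\le Kn+\frac{16(f+1)^3}{L}\,n\le(K+\varepsilon)n .$$

The blocks work in parallel. With one message per round in each block, a phase takes at most $N+(N/L)(f+1)(f+2)\le2N$ rounds. The total is at most $2KN+s(\Lambda+f+2)\le s\Lambda+5(f+1)N$. ∎

For $s\le f$, the number $N$ is polynomial in $f$ and $1/\varepsilon$. Only the last step, from $f+3$ to $f+2$ messages per process, uses blocks of size exponential in $f$.

## 5 Lower bound

### 5.1 Semantics

The lower bound needs much less than Section 4.1. The inputs are bits, and $\oplus$ is the logical or. Up to $f$ processes fail, all of them pre-operationally. Every non-failed process must deliver the or of the inputs of the non-failed processes. Messages may have any size.

In addition, a set $R$ of processes may be known never to fail. This covers algorithms with a reliable root.

### 5.2 Description

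A *chain* from $u$ to $v$ is a sequence of messages $u\to\dots\to v$ in strictly increasing rounds. Every correct schedule has the following property.

> (∗) If $|F|\le f$, $F\cap R=\emptyset$, and $u,v\notin F$ are distinct, then some chain from $u$ to $v$ avoids $F$.

Otherwise, let $F$ fail. Then $v$ cannot distinguish the run in which all inputs are 0 from the run in which only $u$ has input 1.

The proof divides the $f$ failures between the first receivers of $u$ and the last senders of $v$. This can be done in $f+1$ ways. Each way forces an interval of about $\Lambda$ rounds, between certain sends of most processes and certain receives of most processes. In a short schedule many of these intervals overlap. The sends and receives they separate must then belong to different messages.

### 5.3 Properties

**Theorem 5.** *Consider a schedule with $M$ messages, and an interval of $h\ge1$ consecutive rounds. Rounds beyond the end of the schedule count as empty. The number of ordered pairs of processes joined by a chain inside the interval is at most*

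$$\frac{2^{h+1}M}{h}+2^{h/2}n .$$

*Proof.* Number the rounds of the interval $1,\dots,h$. A *walk* is a sequence $p_0,\dots,p_h$ in which, for each $t$, either $p_t=p_{t-1}$ or $p_{t-1}\to p_t$ is a message of round $t$. Every joined pair is the pair of endpoints of a walk, so it suffices to count walks.

Say that a walk *forks* at $t$ if the schedule has a message from $p_{t-1}$ in round $t$. A walk can be extended by one step in at most two ways, both forwards and backwards. If round $t$ has $M_t$ messages, at most $M_t2^h$ walks therefore fork at $t$. Summing over $t$ shows that at most $2^{h+1}M/h$ walks have $h/2$ or more forks.

For the other walks, fix $p_0$ and choose a walk by tossing a fair coin at each fork. A walk with fewer than $h/2$ forks has probability more than $2^{-h/2}$. So at most $2^{h/2}$ such walks start at $p_0$. ∎

**Theorem 6.** *Fix $f\ge0$, $1\le s\le f+1$ and $0<\varepsilon\le1$. Let $\delta=\varepsilon/(4(f+1))$ and $c=\log(8(f+1)/\delta^2)$, and let $n$ be sufficiently large. Consider an algorithm with a fixed schedule of $T$ rounds that satisfies Section 5.1, where $|R|(2T+1)\le\delta n$.*

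*If $T\le(s+1)(\Lambda-c-1)$, or if $s=f+1$, then the schedule has at least $(K_s-\varepsilon)n$ messages.*

*Proof.* Let $M$ be the number of messages. Assume $M\le2(f+1)n$, since otherwise there is nothing to show. Let $h=\lfloor\Lambda-c\rfloor$. For large $n$ we have $h\ge\log n$, and so $2^{h+1}M/h\le\delta^2n^2/2$. Also $2^{h/2}n\le n\sqrt{n\log n}$. For large $n$, therefore,

$$\frac{2^{h+1}M}{h}+2^{h/2}n+(f+1)n<\delta^2n^2. \tag{1}$$

Let $U$ be the set of processes outside $R$ that neither send to nor receive from $R$. A process has at most $2T$ partners, so $|U|\ge(1-\delta)n$.

Every process in $U$ has at least $f+1$ distinct receivers. Otherwise, taking all of them as $F$ would contradict (∗). Likewise it has at least $f+1$ distinct senders. For $u,v\in U$ and $1\le a\le f+1$, define two rounds.

- List the receivers of $u$ by their first message from $u$, earliest first. Let $\mathrm{out}_a(u)$ be the round of the first message to the $a$-th of them.
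- List the senders of $v$ by their last message to $v$, latest first. Let $\mathrm{in}_a(v)$ be the round of the last message from the $a$-th of them.

Let $t_a$ be the largest $t$ such that at least $\delta n$ processes $u\in U$ have $\mathrm{out}_a(u)\ge t$. Then $1\le t_1\le\dots\le t_{f+1}$. More than $(1-2\delta)n$ processes have $\mathrm{out}_a(u)\le t_a$, and each of them sends at least $a$ messages by round $t_a$. Hence

$$\text{at least } a(1-2\delta)n \text{ messages lie in rounds}\le t_a. \tag{2}$$

Next it is shown that fewer than $\delta n$ processes $v\in U$ have $\mathrm{in}_{f+2-a}(v)<t_a+h$. Suppose otherwise. Then at least $\delta^2n^2$ pairs $(u,v)\in U^2$ satisfy

$$\mathrm{out}_a(u)\ge t_a\quad\text{and}\quad \mathrm{in}_{f+2-a}(v)<t_a+h .$$

For such a pair, let $F$ consist of the first $a-1$ entries in the list of $u$ and the first $f+1-a$ entries in the list of $v$. Then $|F|\le f$ and $F\cap R=\emptyset$. Discard the pairs with $u=v$, $v\in F$ or $u\in F$. There are at most $n+(a-1)n+(f+1-a)n=(f+1)n$ of them.

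By (∗), each remaining pair has a chain that avoids $F$. This chain starts no earlier than round $\mathrm{out}_a(u)$ and ends no later than round $\mathrm{in}_{f+2-a}(v)$. It thus lies in the rounds $t_a,\dots,t_a+h-1$. By (1), this contradicts Theorem 5.

So more than $(1-2\delta)n$ processes have $\mathrm{in}_{f+2-a}(v)\ge t_a+h$. Each of them receives at least $f+2-a$ messages from that round on. Hence

$$\text{at least } (f+2-a)(1-2\delta)n \text{ messages lie in rounds}\ge t_a+h. \tag{3}$$

In particular, $t_{f+1}+h\le T$.

Let $r=\lceil (f+1)/s\rceil$. There are indices $b$ and $a=b+r-1$ with $t_a<t_b+h$. If $s=f+1$, then $r=1$ and any $a=b$ will do. Otherwise $T\le(s+1)h$, so all of $t_1,\dots,t_{f+1}$ lie in $\{1,\dots,sh\}$. Divide this range into $s$ intervals of $h$ rounds. One of them contains at least $r$ terms of the sequence, and these are consecutive because the sequence is monotone.

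The messages counted by (2) for $a$ and by (3) for $b$ lie in disjoint sets of rounds. Therefore

$$M\ge(a+f+2-b)(1-2\delta)n=K_s(1-2\delta)n\ge(K_s-\varepsilon)n. \qquad ∎$$

The bound can now be compared with [1], for constant $f$. The reduce operation of [1] sends $(f+1)n+O(1)$ messages. With binomial subtrees it takes $\log n+O(1)$ rounds. Its schedule, run backwards, is a fault-tolerant broadcast, because one subtree is intact and every up-correction group contains the root or a member of that subtree.

If the root does not fail, the two together form an allreduce with $2(f+1)n+O(1)$ messages and $2\log n+O(1)$ rounds. Theorem 6 applies with $s=1$ and with $R$ consisting of the root. It shows that no fixed schedule of this latency saves a constant fraction of the messages.

At higher latencies, the savings of Theorem 4 cannot come from improving reduce and broadcast separately. In a fixed reduce schedule with $T$ rounds, at most $T$ processes send to the root. Every other non-root process needs $f+1$ receivers, or it could be cut off. Reduce thus needs at least $(f+1)(n-1-T)$ messages, and by symmetry so does broadcast. For $T=o(n)$, running one after the other costs at least $2(f+1)n-o(n)$.

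The last theorem combines the upper and the lower bound.

**Theorem 7.** *Let $M_f(n,T)$ be the least number of messages of an algorithm that has a fixed schedule of at most $T$ rounds and satisfies Section 4.1 for every associative and commutative $\oplus$. Let it be $\infty$ if there is none. For every $f\ge0$ and $0<\varepsilon\le1$ there is a constant $C$ such that the following hold for all sufficiently large $n$.*

1. *If $T\le\Lambda-C$, then $M_f(n,T)\ge n/\varepsilon$.*
2. *If $1\le s\le f$ and $s\Lambda+C\le T\le(s+1)\Lambda-C$, then*
$$\left|\frac{M_f(n,T)}{n}-\left(f+1+\left\lceil\frac{f+1}{s}\right\rceil\right)\right|\le\varepsilon .$$
3. *If $T\ge(f+1)\Lambda+C$, then $|M_f(n,T)/n-(f+2)|\le\varepsilon$.*

*This is true both for messages of unlimited size and for messages with at most one value and $O_{f,\varepsilon}(1)$ further bits.*

*Proof.* Items 2 and 3 follow from Theorems 3, 4 and 6 with $R=\emptyset$, once $C$ exceeds the additive constants in these theorems for all $s\le f+1$.

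For item 1, all $n(n-1)$ ordered pairs must be joined by chains. Apply Theorem 5 to the first $h=\lfloor\Lambda-C\rfloor$ rounds. For large $n$ we have $h\ge\log n$, and so $n(n-1)\le2^{1-C}nM+o(n^2)$. Hence $M\ge2^{C-2}n$, and it suffices to take $C\ge2+\log(1/\varepsilon)$. ∎
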